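# The Background Model Needed for Dimension Independent Similarity Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DISCO algorithms of Bosagh Zadeh and Goel estimate all similarities above $\epsilon$ among $D$ words in $N$ documents of length at most $L$, with a MapReduce shuffle that does not grow with $N$. They assume that every mapper holds a background model, namely the magnitudes of all $D$ vectors. We determine how far this assumption can be weakened.

Let each mapper read one document, let the background model be any function of the dataset with $b$ bits per word, and put $r=\lfloor 2^b\rfloor$. For fixed $b$ and small enough $\epsilon$, the optimal shuffle size is $(NL)^{1/r}(D/\epsilon)^{1-1/r}$ for Cosine, Dice and Jaccard similarity, and $(NL)^{1/r}(DL/\epsilon)^{1-1/r}$ for Overlap. This holds up to factors polylogarithmic in $N$, provided that $D$ exceeds $L/\epsilon$, and the bound exceeds $DL/\epsilon^2$, by such factors. For such dictionaries with $D\le N^{0.99}$, and polylogarithmic $L$ and $1/\epsilon$, a shuffle of size $D\,\mathrm{polylog}\,N$ requires $\Theta(\log\log N)$ bits per word, even when $\epsilon$ is large.

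## 1. Introduction

Sampling can make the cost of finding similar vectors independent of their dimension, provided that the sampler knows which vectors are rare. This paper asks how much it has to know.

Take $D$ indicator vectors in dimension $N$, with at most $L$ nonzero entries in each dimension. We call the vectors words and the dimensions documents. In MapReduce, a mapper reads a document and emits records, and the total number of records is the shuffle size. Bosagh Zadeh and Goel (2013) showed that $O(DL\log(D)/\epsilon)$ records suffice to estimate every cosine similarity above $\epsilon$. Their DISCO mappers emit frequent words with low probability. To do so, each mapper consults a *background model* that lists the number of occurrences of every word.

The background model grows with $N$ and must be delivered to every mapper, so one would like to shrink it. There seems to be much room to do so. It could exploit the similarity structure, name useful documents, or supply a lucky random seed. The mappers could also emit hashes or codes in place of words.

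We show that, for small thresholds and large $N$, none of this does essentially better than rounding each magnitude to one of $\lfloor 2^b\rfloor$ values. With $b$ bits per word, the optimal shuffle size grows as $N^{1/\lfloor 2^b\rfloor}$. The exponent is a staircase. With $0.99$ bits per word, the shuffle is nearly as large as the input. One bit gives $\sqrt N$, and $1.58$ bits give nothing better. At $\log_2 3\approx1.585$ bits the cost falls to $N^{1/3}$, and at two bits it falls to $N^{1/4}$.

The main lower bound, Theorem 6, has three restrictions. First, it needs $D\ge (L/\epsilon)\log^3N$. Some such condition is necessary, since for a tiny dictionary the background model could contain the answer. Second, it has an additive loss of $DL/\epsilon$, so it concerns shuffle sizes above that of DISCO. Third, it needs a small threshold. This too is necessary: for $\epsilon=1$ and $L=2$, about half as many bits suffice for Cosine, Dice and Jaccard. Theorem 5 proves that half are required at every threshold.

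The results are asymptotic, and we have not optimized the constants or the logarithmic factors.

## 2. Formal Preliminaries

The dataset consists of documents $t_1,\dots,t_N\subseteq[D]$, each with at most $L$ words, where $2\le L\le D$. Let $\#(x)$ be the number of documents containing $x$, and $\#(x,y)$ the number containing both $x$ and $y$. For distinct words, $\mathrm{sim}(x,y)=\#(x,y)/\theta(x,y)$, with $\theta$ as in Table 1 and $0/0=0$. The threshold is $\epsilon\in(0,1]$. For an integer $r\ge1$ define

$$\Phi_r=(NL)^{1/r}\,U^{1-1/r}.$$

| Similarity | Denominator $\theta(x,y)$ | $U$ |
|---|---|---|
| Cosine | $\sqrt{\#(x)\#(y)}$ | $D/\epsilon$ |
| Jaccard | $\#(x)+\#(y)-\#(x,y)$ | $D/\epsilon$ |
| Overlap | $\min(\#(x),\#(y))$ | $DL/\epsilon$ |
| Dice | $(\#(x)+\#(y))/2$ | $D/\epsilon$ |

*Table 1. In the range of Corollary 10, the optimal shuffle size with $b$ bits per word is $\Phi_{\lfloor 2^b\rfloor}$, up to polylogarithmic factors.*

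Fix $\delta\in(0,1/4]$. An algorithm is *accurate* if, on every dataset, with probability at least $2/3$:

- every similarity $s\ge\epsilon$ is estimated within $\delta s$, and
- every similarity $s<\epsilon$ receives an estimate of at most $s+\delta\epsilon$.

Our lower bounds apply to an easier task. An algorithm *finds candidates* if, on every dataset, with probability at least $2/3$ it outputs at most $2DL/\epsilon$ pairs, including every pair of similarity at least $\epsilon$.

An accurate algorithm finds candidates by reporting the pairs with estimate at least $3\epsilon/4$. Indeed, these pairs have similarity at least $\epsilon/2$, and all similarities together sum to at most $\sum_x\sum_{y\ne x}\#(x,y)/\#(x)\le DL$.

Logarithms, entropy $H$ and mutual information $I$ are in base two. We write $\Lambda=\log N$. We often use the Chernoff bound that a sum of independent variables in $[0,K]$ with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/(8K)}$.

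## 3. Complexity Measures

A *scheme with $b$ bits per word* has three parts, all of which may use a shared random string.

1. The background model is an arbitrary function of the whole dataset, with values in a fixed set of size at most $2^{bD}$.
2. Mapper $i$ sees $i$, $t_i$ and the background model. It emits a list of records, which may be empty.
3. The output is an arbitrary function of the background model and the $N$ lists.

A record is an element of a fixed set of size at most $N^w$, for a constant $w\ge4$. Thus records have $O(\log N)$ bits and arbitrary content. Constants below may depend on $w$ and $\delta$. The *shuffle size* $S$ is the largest expected number of records on any dataset.

As in the main bounds for DISCO, there are no combiners. We do not charge for processing the records, and we do not bound the reduce-key complexity. Silence and the identity of each sender are free. These conventions strengthen the lower bounds, and the upper bounds concern shuffle size only. Section 8 treats algorithms that must build the background model themselves.

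## 4. Related Work

Bosagh Zadeh and Goel (2013) prove a lower bound of $\Omega(DL)$ by counting output pairs. It does not involve the background model. DIMSUM (Bosagh Zadeh and Carlsson, 2013) extends their method to real matrices and also assumes known magnitudes. WHIMP (Sharma et al., 2017) computes the magnitudes, and its communication includes a term linear in the input size.

The closest lower bound is due to Braverman and Oshman (2017). They show that $N$ players with subsets of $[D]$ need $\tilde\Omega(DN^{1/r}/r^4)$ bits to decide disjointness in $r$ rounds on a blackboard. Our exponents have the same form, but we limit the information that the players receive. That information may come from an oracle, or be spread over any number of rounds.

In the message passing model, Phillips et al. (2012) and Braverman et al. (2013) exploit the cost of telling the players which coordinates are rare. This is the analogue of the first step of our staircase.

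Gilbert et al. (2021) show that randomized contention resolution without collision detection takes $\Theta(\log(n)/2^b)$ rounds with $b$ bits of advice. Their problem has one unknown magnitude. We have $D$ magnitudes that share the advice and the documents, and we need the exact number of bits per word. The example ending Section 6 shows that the costs of separate words do not simply add.

Our upper bounds combine known ideas: coordinated sampling (Broder, 1997), oversampling to absorb inaccurate frequency advice (Cohen et al., 2020), and sample-and-prune (Kumar et al., 2013). In the lower bounds, removing advice by guessing it and then proving a direct product theorem is a known method (see Aaronson, 2005). So is charging information coordinate by coordinate (Bar-Yossef et al., 2004).

## 5. Algorithms and Methods

Assume $N\ge D/\epsilon$. Let $k=\lceil C\log(D)/\epsilon\rceil$ for a large constant $C$, and let $\lambda=(NL/U)^{1/r}\ge1$. Then $\Phi_r=U\lambda=NL\lambda^{1-r}$.

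The background model gives each word a class $j(x)\in\{0,\dots,r-1\}$ such that

$$\#(x)\ge k\lambda^{j(x)}\quad\text{if } j(x)>0,\tag{1}$$

$$\#(x)< k\lambda^{j(x)+1}\quad\text{if } j(x)<r-1.\tag{2}$$

This takes $\log r$ bits per word. A word is emitted at rate $p(x)=\lambda^{-j(x)}$. It also causes its whole document to be emitted at a rate $p^+(x)$:

- For Dice and Jaccard, $p^+(x)=0$.
- For Overlap, $p^+(x)=p(x)$.
- For Cosine, $p^+(x)=\min(1,4p(x)/(\epsilon\lambda))$ if $j(x)<r-1$, and $p^+(x)=0$ otherwise.

> **Algorithm 1: RoundedMapper$(i,t_i)$**
>
> Draw $\xi$ uniformly from $(0,1]$.
>
> For each $x\in t_i$: if $\xi\le p(x)$, or $\xi\le p^+(y)$ for some $y\in t_i$, emit
> $$x\to\big(i,\ \mathbf 1[\xi\le p(x)],\ \mathbf 1[\xi\le p^+(x)]\big).$$

The records identify the documents containing $x$ that have $\xi\le p(x)$. They also identify the documents containing both $x$ and $y$ that have

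$$\xi\le p(x,y):=\max\{\min(p(x),p(y)),\ p^+(x),\ p^+(y)\}.$$

We divide these counts by their rates and substitute the results into the formula for the similarity. For Cosine, we return $0$ instead if the smaller estimated magnitude is less than $\epsilon^2/4$ times the larger.

**Theorem 1.** *If (1) holds, this scheme is accurate, and fails with probability at most $1/10$.*

*Proof.* Put $\eta=\delta/5$. Suppose that $a$ documents are sampled independently at a rate of at least $\min(1,k/(2\theta))$. By the Chernoff bound, the rescaled count is within $\eta\max(a,\epsilon\theta)$ of $a$, except with probability $2e^{-\eta^2\epsilon k/6}$. For large $C$ we may take a union bound over $D^2$ such counts.

By (1), $p(x)\ge\min(1,k/\#(x))$. So every magnitude is estimated with relative error at most $\eta$. It also follows that

$$p(x,y)\ge\min(1,k/(2\theta(x,y)))\tag{3}$$

for Dice, Jaccard and Overlap.

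For Cosine, let $\#(x)\le\#(y)$. If the rule returning $0$ applies, then $\#(x)<\epsilon^2\#(y)$, so the similarity is below $\epsilon$ and $0$ is acceptable. Otherwise $\#(x)\ge\epsilon^2\#(y)/16$, so $\theta\ge\epsilon\#(y)/4$. If $j(y)\le j(x)$, then $p(x,y)\ge p(x)$, which gives (3). If $j(y)>j(x)$, then $p(x)/\lambda\ge p(y)\ge k/\#(y)$, so $p^+(x)\ge\min(1,k/\theta)$, which again gives (3).

By (3), the numerator has error at most $\eta\theta\max(s,\epsilon)$, where $s$ is the similarity. The denominator has relative error at most $3\eta$. The estimate therefore has error at most $4\eta\max(s,\epsilon)/(1-3\eta)\le\delta\max(s,\epsilon)$. ∎

**Theorem 2.** *If (2) holds, the shuffle size is $O(\Phi_r\log D)$ for Dice, Jaccard and Overlap, and $O((\Phi_r+DL/\epsilon^2)\log D)$ for Cosine.*

*Proof.* A word of class below $r-1$ has $\#(x)p(x)\le k\lambda$. The words of class $r-1$ have at most $NL$ occurrences in total. So the test $\xi\le p(x)$ produces at most $Dk\lambda+NL\lambda^{1-r}$ records in expectation. For Cosine, whole documents add at most $L\sum_x\#(x)p^+(x)\le4DLk/\epsilon$ records.

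For Overlap, a document emits only if $\xi\le\lambda^{1-r}$, or $\xi\le p(x)$ for one of its words of class below $r-1$. The expected number of records is at most $L(N\lambda^{1-r}+Dk\lambda)$. ∎

## 6. A Lower Bound for Every Threshold

In this section and the next, $N$ is sufficiently large and

$$D\ge(L/\epsilon)\Lambda^3.\tag{4}$$

Call a scheme *plain* if it is deterministic, has no background model, and always outputs at most $2DL/\epsilon$ pairs.

**Lemma 3.** *Suppose that a scheme with $b$ bits per word finds candidates with shuffle size at most $S^*$, where $S^*>0$. Consider a random construction of a dataset, and an event $\mathcal E$ of probability at least $0.9$ in that construction. There is a plain scheme such that, with probability at least $2^{-bD-2}$, the event $\mathcal E$ holds, at most $10S^*$ records are emitted, and every pair of similarity at least $\epsilon$ is output.*

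*Proof.* Replace oversized outputs by the empty set. By Markov's inequality, the given scheme has the three properties with probability at least $2/3-0.2>1/4$. Fix its random string so that this remains true. One value of the background model accounts for at least a $2^{-bD}$ fraction of this probability. Use that value on every dataset. ∎

For a plain scheme, let $f_i(t)$ be the list emitted by mapper $i$ on document $t$. Put $d=4D/\Lambda^2$. Call a word *crowded* if it is in more than $d$ output pairs. By (4), at most $D/\Lambda$ words are crowded. Let $A(x)$ be the set of words output together with $x$ if $x$ is not crowded, and the empty set otherwise.

Our datasets divide the mappers into groups. Each group $g$ has a hidden word $y_g$, a view $O_g$ and an associated event $E_g$.

**Lemma 4.** *Let the triples $(O_g,y_g,\mathbf 1_{E_g})$ be independent. Let $A_g$ be sets of at most $d$ words, computed from all the views. Say that $g$ wins if $E_g$ holds and $y_g\in A_g$. Let $\pi_g$ be the largest possible probability that $g$ wins when $A_g$ depends only on $O_g$. Then at least $m$ groups win with probability at most $\sum_{|G|=m}\prod_{g\in G}\pi_g$.*

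*Proof.* Given all the views, the groups remain independent. So all groups in $G$ win with conditional probability at most

$$\prod_{g\in G}\ \max_{|A|\le d}\Pr[E_g,\ y_g\in A\mid O_g].$$

The factors are independent and have means $\pi_g$. Take expectations and sum over $G$. ∎

**Theorem 5.** *Assume (4), let $N$ exceed a sufficiently large constant, and let $\epsilon\in(0,1]$ and $r\ge1$. For each of the four measures, a scheme that finds candidates with $b\le\frac12\log(r+1)-3$ bits per word has*

$$S+D\ \ge\ D(N/D)^{1/r}/\Lambda^5.$$

*Proof.* Suppose not, and put $S^*=S+D$ and $R=r+1$. Then $(N/D)^{1/r}>\Lambda^5$, so $R\le\Lambda$. Set

$$n=\lfloor D/2\rfloor,\qquad M=\lfloor N/n\rfloor,\qquad \lambda=\Big(\frac{M}{4\Lambda}\Big)^{1/r}\ge\frac{\Lambda^4S^*}{4D},\qquad q_j=\frac{\lambda^{j-r}}2 .$$

Take disjoint sets $X,Y$ of $n$ words. Give each $x\in X$ a group of $M$ mappers, a uniform partner $y_x\in Y$, and a uniform level $j_x\in\{0,\dots,r\}$. Each mapper of the group receives $\{x,y_x\}$ with probability $q_{j_x}$. All choices are independent, and all other documents are empty.

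The partners are distinct with probability $n!/n^n\ge e^{-n}$. Given this, all $n$ pairs have similarity $1$ with probability $1-o(1)$, because $Mq_0=2\Lambda$. Apply Lemma 3 to this conditional distribution. We obtain a plain scheme that, under the unconditioned distribution, outputs all $n$ pairs from at most $10S^*$ records with probability at least $e^{-n}2^{-bD-2}$.

Let the view of group $x$ consist of its mappers' lists, and let $E_x$ be the event that it emits at most $\lambda/(2R)$ records. When the scheme succeeds, $E_x$ fails for at most $20RS^*/\lambda\le D/\Lambda$ groups. So at least $m=\lceil n-2D/\Lambda\rceil$ groups win with the sets $A(x)$.

We claim that $\pi_x\le4/R$. Let $a(y)$ be the number of mappers in the group with $f_i(\{x,y\})\ne f_i(\emptyset)$, and let $v=a(y_x)q_{j_x}$.

- If $v\le1/R$, the view equals the view on empty documents, except with probability $1/R$. The set guessed from that fixed view contains $y_x$ with probability at most $d/n\le1/R$. This case contributes at most $2/R$.
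- Suppose $v\ge\lambda/R$. Each of the $a(y_x)$ mappers emits a record on at least one of its two possible documents, hence with probability at least $q_{j_x}$. So $E_x$ has conditional probability at most $e^{-\lambda/(8R)}\le1/R$.
- For each $y_x$, at most one level gives $1/R<v<\lambda/R$. This case has probability at most $1/R$.

Lemma 4 now gives $e^{-n}2^{-bD-2}\le2^n(4/R)^m\le 8^nR^{-m}$. Taking logarithms, $b\ge\frac12\log R-\frac12\log(8e)-o(1)$. Since $\frac12\log(8e)<2.3$, this is a contradiction. ∎

The coefficient $\frac12$ cannot be improved in this generality. Take $\epsilon=1$, $L=2$, and Cosine, Dice or Jaccard similarity. The similar pairs are disjoint pairs of identical vectors. Mark one word in each pair, and store the classes of the marked words only. This takes at most $1+\frac12\log r$ bits per word. Emitting each document that contains a marked word $x$ at rate $p(x)$ reveals exactly the similar pairs, with high probability, from $O(\Phi_r\log D)$ expected records.

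## 7. The Sharp Lower Bound

For small thresholds we obtain the right number of bits, and the right dependence on $L$ and $\epsilon$.

**Theorem 6.** *For every $\gamma\in(0,1)$ there are $\epsilon_0>0$ and $N_0$ with the following property. Let $\epsilon\le\epsilon_0$, $N\ge N_0$, $D\ge(L/\epsilon)\Lambda^3$ and $r\ge1$. For each of the four measures, a scheme that finds candidates with $b\le(1-\gamma)\log(r+1)$ bits per word has*

$$S+DL/\epsilon\ \ge\ \Phi_r/\Lambda^{10}.$$

The proof assigns the words to $r+1$ frequency levels, and defines an effective sampling rate for every pair of words. Decoy documents force frequent pairs to have low rates. Probe documents force similar pairs to have high rates. We show that a plain scheme can meet both demands for very few assignments of levels.

### 7.1 The Dataset

Case I covers Cosine, Dice and Jaccard. Case II covers Overlap. Let $h$ be the binary entropy function, and choose $\alpha\in(0,1/4]$ with $h(2\alpha)+2\alpha\le\gamma/4$. Put $c=\alpha^2/10^5$ and $\epsilon_0=c\alpha^2/32$. Asymptotic notation refers to $N\to\infty$ with $\gamma$ fixed.

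Suppose for a contradiction that $S^*:=S+DL/\epsilon<\Phi_r/\Lambda^{10}$. Since $\Phi_r$ lies between $U$ and $NL$ and exceeds $U$, we have $NL\ge\Phi_r$, and so $N\ge D/\epsilon$. Define

$$R=r+1,\qquad B=\lfloor cD/\epsilon\rfloor\ge16D/\alpha^2,\qquad M=\lfloor N/B\rfloor,\qquad K=\lfloor L/2\rfloor.$$

Let $K'=1$ in Case I and $K'=K$ in Case II, and let $\lambda=(MK/(K'\Lambda))^{1/r}$. We have $BK'\ge cU/6$ and $BMK\ge NL/6$. Hence

$$BK'\lambda=(BK')^{1-1/r}(BMK/\Lambda)^{1/r}\ge\Phi_r/\Lambda^2\ge\Lambda^8S^*.\tag{5}$$

As $S^*\ge BL$, this gives $\lambda\ge\Lambda^8L/K'$. As $\lambda^r\le N^2$, it also gives $R\le\Lambda$.

For $0\le j\le r$ put $n_j=\Lambda\lambda^j$, so that $n_r=MK/K'$. Put $q_j=n_j/M$ for $j<r$, and $q_r=1$. The bound on $\lambda$ shows that $q_0\le\dots\le q_r$.

**Levels.** Fix a set $X$ of words whose size is the largest multiple of $R$ not exceeding $(1-\gamma/4)D$. Then $|X|\ge D/2$. A *leveling* is a map $J:X\to\{0,\dots,r\}$ whose classes $V_0,\dots,V_r$ have equal size. We use the following notation.

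| | Case I | Case II |
|---|---|---|
| Set $Y$ | $X$ | $[D]\setminus X$ |
| Level $\ell_J(x,y)$ of a pair in $X\times Y$ | $\min(J(x),J(y))$ | $J(x)$ |
| Partners $P_J(x)$ | $V_{J(x)}$ | $Y$ |
| Random padding $T$ | independent uniform pairs $(u_a,v_a)\in V_r^2$, $2\le a\le K$ | independent uniform words $v_a\in Y$, $2\le a\le K$ |

In both cases $|P_J(x)|\ge|Y|/R$ and $|P_J(x)|\ge D/(2\Lambda)$.

Given a pair $(x,y)$ and a padding $T$, put $(u_1,v_1)=(x,y)$. In Case II also put $u_a=x$ for every $a$. For $z\in\{0,1\}^K$ define the document

$$t(x,y,T,z)=\{u_1,\dots,u_K\}\cup\{v_a:z_a=1\}.$$

It has at most $L$ words, and it does not depend on $y$ when $z_1=0$.

**Documents.** Draw a uniform leveling $J$. Form $B$ groups of $M$ mappers. Independently for each group $g$, draw a uniform $x_g\in X$, a uniform $y_g\in P_J(x_g)$, and a random padding $T_g$. Each mapper of the group independently draws a uniform $z$ and tosses a fair coin.

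- On heads, it receives the *probe* $t(x_g,y_g,T_g,z)$ with probability $q_{J(x_g)}$.
- On tails, it draws a fresh uniform $(x,y)\in X\times Y$ and a fresh random padding $T$. It receives the *decoy* $t(x,y,T,z)$ with probability $q_{\ell_J(x,y)}$.

All other documents are empty.

A group is *weak* if $J(x_g)<r$ and $x_g,y_g$ are not distinct words of similarity at least $\epsilon$. A group is *inside* a set $W\subseteq X$ if $x_g,y_g\in W$ in Case I, and if $x_g\in W$ in Case II.

**Lemma 7.** *With probability at least $0.9$ the dataset is typical, meaning that:*

1. *At most $\alpha^2B/8$ groups are weak.*
2. *Every set of at most $D/\Lambda$ words contains $x_g$ for at most $\alpha^2B/8$ groups.*
3. *Every $W\subseteq X$ with $|W|\ge\alpha|X|$ has at least $\alpha^2B/2$ groups inside it.*

*Proof.* Fix $J$. For part 1, condition on $(x_g,y_g)$ with $J(x_g)=j<r$. A word $v\in V_j$ occurs in a document only if it equals $u_1$ or $v_1$.

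The probes of $g$ contribute at most $n_j/2$ to $\mathbb E\,\#(v)$. Any other group has $v$ in its pair with probability at most $2/|X|$, and in that event it has $n_j/2$ probes in expectation. Each mapper receives a decoy containing $v$ with probability at most $q_j/|X|$. Hence

$$\mathbb E\,\#(v)\le n_j/2+2Bn_j/|X|\le5cn_j/\epsilon,$$

and $\#(v)>n_j/(16\epsilon)$ has probability at most $80c$.

Apply this to $x_g$ and $y_g$ in Case I, and to $x_g$ in Case II. Except with probability $160c$, we get $\theta(x_g,y_g)\le n_j/(8\epsilon)$. The number of probes of $g$ with $z_1=1$ is binomial with mean $n_j/4\ge\Lambda/4$, so it is at least $n_j/8$ with probability $1-o(1)$. Also, $x_g=y_g$ has probability $o(1)$. Thus $g$ is weak with probability at most $160c+o(1)\le\alpha^2/500$. By Markov's inequality, part 1 fails with probability at most $0.016$.

For a fixed set in part 2, the count is binomial with mean at most $2B/\Lambda$. A binomial variable reaches a value $\tau$ of at least six times its mean with probability at most $2^{-\tau}$. Here $\tau=\alpha^2B/8\ge2D$.

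For a fixed set in part 3, a group is inside $W$ with probability $\frac1R\sum_j(|W\cap V_j|/|V_j|)^2\ge\alpha^2$ in Case I, and at least $\alpha$ in Case II. The count is too small with probability at most $e^{-\alpha^2B/8}\le e^{-2D}$. Union bounds over at most $2^D$ sets complete the proof. ∎

By Lemma 3 we may fix a plain scheme that *succeeds* with probability at least

$$2^{-bD-2}\ge\tfrac14R^{-(1-\gamma)D}.\tag{6}$$

Success means that the dataset is typical, at most $10S^*$ records are emitted, and all pairs of similarity at least $\epsilon$ are output.

### 7.2 Shuffle Size

Let $Z$ be uniform in $\{0,1\}^K$. For a group $g$, a padding $T$ and a pair $(x,y)$, define the *rate*

$$\rho_{g,T}(x,y)=\frac1M\sum_{i\in g}I\big(f_i(t(x,y,T,Z));\,Z_1\big).$$

This plays the role of the emission probability in DISCO, but it is defined for any encoding. It does not depend on $J$.

Call a leveling $J$ *cheap* if

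$$\mathrm{cost}(J):=\mathbb E\big[n_{\ell_J(x,y)}\,\rho_{g,T}(x,y)\big]\le\lambda/\Lambda^5.$$

Here $g$ is a uniform group, $(x,y)$ is uniform in $X\times Y$, and $T$ is a random padding for $J$, all independent.

**Lemma 8.** *Given a leveling that is not cheap, the scheme succeeds with probability at most $R^{-D}$.*

*Proof.* Fix $i,x,y,T$ and let $F_i=f_i(t(x,y,T,Z))$. Let $\kappa_i$ be the smaller of $K$ and the number of records in $F_i$. Define $F_i'=(\kappa_i,F_i)$ if $\kappa_i<K$, and $F_i'=(K,Z)$ otherwise. Then $F_i'$ determines $F_i$, and it takes at most $N^{w\kappa}$ values with first coordinate $\kappa$.

Give each such value the weight $N^{-(w+2)\kappa}$. The weights sum to at most $1+2N^{-2}$. The independence of the $Z_a$, followed by Gibbs' inequality, gives

$$\sum_{a=1}^KI(F_i;Z_a)\le H(F_i')\le(w+2)\Lambda\,\mathbb E_Z\kappa_i+3N^{-2}.$$

Now condition on $J$. Add up the numbers of records emitted on decoys, counting at most $K$ for each mapper. This is a sum of independent variables in $[0,K]$, with mean $\mu=\frac12\sum_i\mathbb E[q_{\ell_J(x,y)}\kappa_i]$. The previous display gives

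$$(w+2)\Lambda\mu+1\ \ge\ \frac12\sum_i\mathbb E\Big[q_{\ell_J(x,y)}\sum_aI(F_i;Z_a)\Big]\ \ge\ \frac12BK'\,\mathrm{cost}(J).\tag{7}$$

We justify the second inequality in each case.

In Case II, given $x$, the words $v_1,\dots,v_K$ are independent and identically distributed. So the $K$ information terms have the same mean. Moreover, $Mq_j=n_j$ for all $j$.

In Case I, when $\ell_J(x,y)=j<r$, we keep only the term $a=1$ and use $Mq_j=n_j$. Given $\ell_J(x,y)=r$, all $K$ pairs are independent and uniform in $V_r^2$. The $K$ terms then have the same mean, and $KMq_r=n_r$.

If $J$ is not cheap, (5) shows that the right side of (7) exceeds $\Lambda^3S^*/2$. Hence $\mu\ge20\Lambda S^*$. Since $S^*\ge DK$, the probability of at most $10S^*$ records is at most $e^{-\mu/(8K)}\le e^{-\Lambda D}\le R^{-D}$. ∎

### 7.3 Correctness

We want to compare two cheap levelings. They have different padding distributions, so their costs involve different rates. We therefore replace each padding distribution by a short sample.

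A *signature* $\sigma$ is a list of $\lceil\Lambda\rceil$ pairs $(g,T)$. Put

$$\rho_\sigma(x,y)=\max_{(g,T)\in\sigma}\rho_{g,T}(x,y).$$

By (4), the number of signatures is at most $(BD^{2K})^{\lceil\Lambda\rceil}=2^{O(L\Lambda^2)}=2^{o(D)}$.

Every cheap $J$ has a signature $\sigma$ such that

$$\mathbb E\big[n_{\ell_J(x,y)}\,\rho_\sigma(x,y)\big]\le6\lambda/\Lambda^4\quad\text{for uniform }(x,y)\in X\times Y,\tag{8}$$

$$\Pr\big[\rho_{g,T_g}(x_g,y_g)>\rho_\sigma(x_g,y_g)\ \big|\ J\big]\le3/\Lambda\quad\text{for uniform }g.\tag{9}$$

To see this, draw the entries of $\sigma$ independently, each consisting of a uniform group and a random padding for $J$. The left side of (8) has mean at most $\lceil\Lambda\rceil\,\mathrm{cost}(J)\le2\lambda/\Lambda^4$. In (9), $(g,T_g)$ is one more draw from the same distribution, and it is independent of $(x_g,y_g)$. By symmetry, it has the strictly largest rate with probability at most $1/\Lambda$. Markov's inequality shows that (8) and (9) each fail with probability at most $1/3$.

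Fix one such signature for each cheap leveling. Call a cheap $J$ *dominated* if some cheap $J'$ with the same signature has $J'(x)>J(x)$ for at least $\alpha|X|$ words.

**Lemma 9.** *Given a dominated leveling, the scheme succeeds with probability at most $R^{-D}$.*

*Proof.* Condition on $J$. Let $J'$ dominate it, let $\sigma$ be their common signature, and let $W=\{x:J'(x)>J(x)\}$. Every $x\in W$ has $J(x)<r$.

Let $E_g$ be the event that $g$ is inside $W$. Let the view $O_g$ consist of $x_g$, $T_g$, the set of mappers in $g$ that received probes, and the lists emitted by all mappers in $g$. The groups are independent, and the sets $A(x_g)$ are determined by the views, so Lemma 4 applies.

If the scheme succeeds, at least $\alpha^2B/2$ groups are inside $W$. At most $\alpha^2B/8$ of them are weak, and at most $\alpha^2B/8$ have a crowded $x_g$. Thus at least $m=\lceil\alpha^2B/4\rceil\ge4D$ groups win.

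To bound $\pi_g$, let $O_g^0$ be the view obtained by setting $z_1=0$ in every probe. Given $x_g$, this view is independent of $y_g$. A set of at most $d$ words computed from it therefore contains $y_g$ with probability at most $d/|P_J(x_g)|\le8/\Lambda$.

Next fix $(x_g,y_g,T_g)$ with $J(x_g)=j<r$. For $e\in\{0,1\}$, let $Q_i^e$ be the law of mapper $i$'s list on a probe with $z_1=e$, and let $Q_i=(Q_i^0+Q_i^1)/2$. The information in this list about $z_1$ is

$$\tfrac12\mathrm{KL}(Q_i^0\|Q_i)+\tfrac12\mathrm{KL}(Q_i^1\|Q_i).$$

The mappers are now independent, and each receives a probe with probability $q_j/2$. Therefore

$$\mathrm{KL}(O_g^0\,\|\,O_g)=\frac{q_j}2\sum_{i\in g}\mathrm{KL}(Q_i^0\|Q_i)\le n_j\,\rho_{g,T_g}(x_g,y_g).$$

By Pinsker's inequality,

$$\pi_g\le\frac8\Lambda+\mathbb E\Big[\mathbf 1_{E_g}\min\Big(1,\sqrt{n_{J(x_g)}\,\rho_{g,T_g}(x_g,y_g)}\Big)\Big].$$

Average over $g$. Property (9) for $J$ and Jensen's inequality give

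$$\frac1B\sum_g\pi_g\le\frac{11}\Lambda+\sqrt{\mathbb E\big[\mathbf 1_{E_g}\,n_{J(x_g)}\,\rho_\sigma(x_g,y_g)\big]}.$$

On $E_g$ we have $\ell_{J'}(x_g,y_g)\ge J(x_g)+1$. In Case I this uses $J(y_g)=J(x_g)$. So on $E_g$,

$$n_{J(x_g)}\le n_{\ell_{J'}(x_g,y_g)}/\lambda.$$

The law of $(x_g,y_g)$ is pointwise at most $R$ times the uniform law on $X\times Y$. Property (8) **for $J'$** now bounds the expectation under the square root by $6R/\Lambda^4\le\Lambda^{-2}$. Hence $\sum_g\pi_g\le12B/\Lambda$.

By Lemma 4, the probability that at least $m$ groups win is at most

$$\frac{(\sum_g\pi_g)^m}{m!}\le\Big(\frac{48e}{\alpha^2\Lambda}\Big)^m\le\Lambda^{-m/4}\le R^{-D}.\qquad∎$$

### 7.4 Counting the Levelings

*Proof of Theorem 6.* Two cheap, undominated levelings with the same signature differ on fewer than $2\alpha|X|$ words. So the number of cheap, undominated levelings is at most

$$2^{o(D)}\,2^{h(2\alpha)D}R^{2\alpha D}\le R^{(\gamma/4+o(1))D}.$$

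The number of all levelings is the largest of at most $(|X|+1)^R$ multinomial coefficients whose sum is $R^{|X|}$. Since $R\le\Lambda$ and $\Lambda^3\le D\le N$, it is at least $R^{(1-\gamma/4-o(1))D}$.

Lemmas 8 and 9 cover every leveling that is not cheap or is dominated. The scheme therefore succeeds with probability at most

$$R^{-D}+R^{-(1-\gamma/2-o(1))D}.$$

For large $N$ this contradicts (6). ∎

### 7.5 Shuffle Size vs Background Size

**Corollary 10.** *Fix $b\ge0$ and let $r=\lfloor2^b\rfloor$. Let $\epsilon$ be small enough and $N$ large enough in terms of $b$. Assume (4) and $\Phi_r\ge2\Lambda^{10}DL/\epsilon^2$. For each of the four measures, the least shuffle size of an accurate scheme with $b$ bits per word lies between $\Phi_r/(2\Lambda^{10})$ and $O(\Phi_r\log D)$.*

*Proof.* We have $\log r\le b\le(1-\gamma)\log(r+1)$ for some $\gamma\in(0,1)$. The assumption on $\Phi_r$ implies $N\ge D/\epsilon$, and it absorbs the additive terms. Apply Theorems 1, 2 and 6. ∎

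**Corollary 11.** *Assume (4), $D\le N^{0.99}$ and $L/\epsilon\le\Lambda^{O(1)}$. A scheme that finds candidates with shuffle size $D\Lambda^{O(1)}$ needs at least $(\frac12-o(1))\log\log N$ bits per word. If $\epsilon\le\epsilon_0(\gamma)$, it needs at least $(1-\gamma-o(1))\log\log N$. Conversely, $\log\lceil\log N\rceil$ bits per word suffice for an accurate scheme with shuffle size $O(DL\log(D)/\epsilon^2)$.*

*Proof.* For the lower bounds, take $r=\lfloor\Lambda/\log^2\Lambda\rfloor$ in Theorems 5 and 6. Then $\Phi_r/D\ge(N/D)^{1/r}$, which exceeds every fixed power of $\Lambda$, while $\log(r+1)=(1-o(1))\log\Lambda$. For the upper bound, take $r=\lceil\Lambda\rceil$ in Section 5, so that $\Phi_r\le2U$. ∎

## 8. Similarity in the Multi-Round Model

We now remove the oracle. In each round the mappers emit records, which include the round number. A coordinator reads them and broadcasts a message to all mappers, who receive nothing else. The algorithm uses $b$ bits per word if its whole sequence of broadcasts takes at most $2^{bD}$ values. The shuffle size counts the records of all rounds.

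**Theorem 12.** *Theorems 5 and 6 hold in this model for any number of rounds. Conversely, if $N\ge D/\epsilon$ and $r\le D$, there is an accurate $r$-round algorithm with $\log r$ bits per word whose shuffle size is $O(r)$ times the bound of Theorem 2.*

*Proof.* For the lower bounds, use the sequence of broadcasts as the background model. Each mapper can then replay every round and emit all its records at once.

For the upper bound, use $k$ and $\lambda$ from Section 5, and run rounds $j=r-1,\dots,1$. In round $j$, each occurrence of an unclassified word is emitted independently with probability $\lambda^{-j}$. The words with at least $2k$ records receive class $j$ and are announced. The words left at the end receive class $0$. The last round runs Algorithm 1 with fresh randomness. The classes determine all announcements, so there are at most $r^D$ sequences of broadcasts.

By the Chernoff bound, (1) fails with probability at most $Dre^{-k/3}\le1/10$. So Theorem 1 gives accuracy.

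If $\nu=\#(x)\lambda^{-j}\ge4k$, then $x$ remains unclassified after round $j$ with probability at most $e^{-\nu/8}$. Hence, for every $x$ and every $1\le j\le r-1$,

$$\#(x)\lambda^{-j}\Pr[j(x)<j]\le4k.$$

The first classifying round emits at most $NL\lambda^{1-r}=\Phi_r$ records in expectation, and each later one emits at most $4Dk\lambda$. Summing over classes also gives

$$\mathbb E\big[\#(x)p(x)\mathbf 1_{j(x)<r-1}\big]\le4rk\lambda.$$

This replaces the only use of (2) in the proof of Theorem 2. ∎

## 9. Conclusions and Future Directions

For small thresholds, and in the range of Corollary 10, rounded magnitudes are an optimal background model up to polylogarithmic factors in the shuffle size. Other side information, coded records and further rounds of broadcast cannot improve the exponent $1/\lfloor2^b\rfloor$. In the range of Corollary 11, a scheme with a shuffle as small as that of DISCO must give its mappers $\Omega(D\log\log N)$ bits. The dependence on the dimension can thus be moved from the shuffle to the background model, but cannot be removed from both.

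Three questions remain open. The first is where the steps of the staircase lie for a fixed large threshold. The second is whether the additive term $DL/\epsilon$ can be removed from Theorem 6. The third is the exact tradeoff when mappers combine many documents.
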